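# Beyond small constants: The limit of stable identifiability in a class of wavelet and local cosine dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borup, Gribonval and Nielsen showed that a representation in the union of a wavelet basis and a local cosine basis can be recovered when the numbers $N_j$ of atoms per time-frequency block make $\sum_j N_j2^{-j/2}$ small. We determine how far this condition can be relaxed if any decoder is allowed. Consider a smooth window and a symmetric, exponentially decaying wavelet whose scaling function obeys a two-sided Fourier bound, such as a Haar, Battle–Lemarié or symmetric complex Daubechies wavelet. Then nondecreasing bounds $N_j$ give stable identifiability above some level if and only if $\sup_jN_j2^{-j/2}<\infty$. No smallness is needed. On the circle, sufficiency holds at all levels and for all Daubechies wavelets. The stability constants are not explicit.

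*Key words and phrases.* Sparse representation, uncertainty principle, wavelets, local cosine basis, Freiman's theorem.

## 1. Introduction

Let $\mathbf\Phi$ be the union of two orthonormal bases of $L^2(\mathbb R)$: a wavelet basis with scaling function $\phi$ and wavelets $\psi_{j,k}$, and a local cosine basis $\{g_{n,m}\}$. In this note we ask for which supports the signal $\mathbf\Phi(a)$ determines the coefficients $a$ stably.

The block $(j,n)$, of *level* $j$, consists of the $\psi_{j,k}$ with $2^jn\le k<2^j(n+1)$ and the $g_{n,m}$ with $2^j\le m<2^{j+1}$. For a set $\Lambda$ of such atoms, let $N_j(\Lambda)$ be the largest number of atoms of one kind that $\Lambda$ has in a block of level $j$. Borup, Gribonval and Nielsen [5] proved, for compactly supported wavelets with enough Fourier decay, that Basis Pursuit and Orthogonal Matching Pursuit succeed on $\Lambda$ if
$$\sum_{j\ge0}N_j(\Lambda)2^{-j/2}<K\tag{1}$$
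for a small constant $K$.

Smallness conditions are common to the deterministic theory, from the coherence bounds of [12, 13] to the cluster coherence of [9]. Larger supports are reached by making the supports or the measurements random [1, 6], or by assuming more about their shape, such as small additive energy [2] or Ahlfors–David regularity [11]. We know of no earlier guarantee for $\mathbf\Phi$ that uses only the counts $N_j$ and allows an arbitrary multiple of $2^{j/2}$.

Two examples suggest that there should be none. In the Haar–Walsh dictionary, which is the model for (1) in [5], the sum of the first $2^{j/2}$ Haar functions of an even level $j$ is a combination of $2^{j/2}$ Walsh functions. On the circle, the sum of $2^{j/2}$ equally spaced Meyer wavelets of level $j$ has $O(2^{j/2})$ nonzero Fourier coefficients. Both are versions of the Dirac comb [10], and both destroy uniqueness at a finite constant.

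Our main result is that this does not happen for symmetric wavelets satisfying
$$|\phi(x)|+|\psi(x)|\le Ce^{-c|x|},\qquad c\Big|\frac{\sin\pi\omega}{\pi\omega}\Big|^N\le|\widehat\phi(\omega)|\le\frac{C}{1+|\omega|}\tag{2}$$
for some $c,C,N>0$. Call a sequence $(\nu_j)$ of nonnegative integers *stable* if there are $J$ and $c>0$ such that
$$\|\mathbf\Phi(a)-\mathbf\Phi(a')\|_{L^2}\ge c\|a-a'\|_{\ell^2}$$
whenever each of $a,a'\in\ell^2$ is supported on a set $\Lambda$ of atoms of level at least $J$ with $N_j(\Lambda)\le\nu_j$ for all $j$. Stability is necessary and sufficient for some decoder to recover all such sequences with error proportional to the noise.

**Theorem 1.** *Assume (2), and let the window be as in Section 2.1.*

(a) *If $\psi(1-x)=\pm\psi(x)$ and $\sup_j\nu_j2^{-j/2}<\infty$, then $(\nu_j)$ is stable.*

(b) *If $(\nu_j)$ is nondecreasing and $\sup_j\nu_j2^{-j/2}=\infty$, then $(\nu_j)$ is not stable.*

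(c) *Suppose $\psi$ has compact support and $|\widehat\psi(\omega)|\le C(1+|\omega|)^{-A}$ with $A>1$. There is $L_0$ such that, for every large $j$, Basis Pursuit fails to recover some combination of at most $L_02^{j/2}$ wavelets of level $j$.*

Part (a) is the substance of the theorem; (b) and (c) adapt the classical comb. For dictionaries satisfying all the hypotheses, Basis Pursuit stops at a finite multiple of $2^{j/2}$, while stable identifiability persists for every multiple and goes no further. Note that (1) also excludes the lowest levels when $K<1$.

## 2. The dictionary and its periodic model

### 2.1. Basis functions

The functions $\phi,\psi$ come from an orthonormal multiresolution analysis and may be complex valued. We put $\psi_{j,k}(x)=2^{j/2}\psi(2^jx-k)$ and
$$g_{n,m}(x)=\sqrt2\,g(x-n)\cos\big(\pi(m+\tfrac12)(x-n)\big),\qquad n\in\mathbb Z,\ m\ge0.$$
Here $g$ is a real $C^\infty$ function, supported in $[-\frac12,\frac32]$, for which this system is an orthonormal basis. Fourier transforms use the characters $e_\xi(x)=e^{2\pi i\xi x}$. By (2), $|\widehat\psi(\omega)|\le C\min(|\omega|,|\omega|^{-1})$.

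**Example 1.** The Daubechies filter of order $N$ satisfies $|m_0(\omega)|\ge|\cos\pi\omega|^N$, which gives the lower bound in (2). For $N\ge2$ the Fourier transforms decay with an exponent $A>1$ [7, Chapters 6–7]. The symmetric complex Daubechies wavelets [14], for instance that of order 3, have the same $|m_0|$. They therefore satisfy the hypotheses of [5] and of all parts of Theorem 1. The Haar and Battle–Lemarié wavelets are real examples for (a) and (b).

### 2.2. An uncertainty principle on the circle

On $\mathbb T=\mathbb R/\mathbb Z$ we index the periodized wavelets of level $j\ge0$ by their positions in $G_j=2^{-j}\mathbb Z/\mathbb Z$. Let $S=(S_j)$ with $S_j\subset G_j$, let $T\subset\mathbb Z\setminus\{0\}$, and put $T_j=\{\xi\in T:2^j\le|\xi|<2^{j+1}\}$. The pair $(S,T)$ is *$L$-sparse* if $|S_j|,|T_j|\le L2^{j/2}$ for all $j$. We write $\Pi_E$ for the Fourier projection onto $E\subset\mathbb Z$.

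**Theorem 2.** *Assume (2). For every $L\ge1$ there is $c>0$ such that $\|\Pi_{T^c}f\|\ge c\|f\|$ whenever $(S,T)$ is $L$-sparse and $f$ lies in the closed span of the wavelets in $S$.*

**Corollary 1.** *Assume (2). A function in $L^2(\mathbb T)$ with $O(2^{j/2})$ nonzero wavelet coefficients and $O(2^{j/2})$ nonzero Fourier coefficients at level $j$ is constant.*

Below, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the dictionary and $L$, unless indicated otherwise. Logarithms are in base 2.

*Proof of Theorem 1(a) from Theorem 2.* Let $\Lambda$ be the union of two supports, so that $N_j(\Lambda)\le L2^{j/2}$ for some fixed $L$. Let $f$ be a finite combination of its wavelets. It suffices to show that $\sum_{g_{n,m}\notin\Lambda}|\langle f,g_{n,m}\rangle|^2\gtrsim\|f\|^2$.

Put $\mathcal Fh(x)=\sum_k(-1)^k(h(2k+x)+h(2k-x))$. Then
$$f_n(x):=\mathcal F[g\,f(\cdot+n)](4x)=\sqrt2\sum_m\langle f,g_{n,m}\rangle\cos(2\pi(2m+1)x).$$
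Define $\tilde f_n$ in the same way, replacing each $g(x)\psi_{j,k}(x+n)$ by $g(2^{-j}k-n)\psi_{j,k}(x+n)$. We have
$$|g(x)-g(y)|\lesssim\frac{|x-y|(1+|x-y|)^2}{(1+|x|)^{2}},\qquad\|\mathcal Fh\|_{L^2(0,1)}\lesssim\|(1+|x|)h\|.$$
By the decay of $\psi$, level $j$ contributes $O(2^{-j}\|f\|)$ to $(\sum_n\|f_n-\tilde f_n\|^2)^{1/2}$. This quantity is therefore $O(2^{-J}\|f\|)$.

By symmetry, $\mathcal F\psi_{j,k}(4x)$ is a combination of four periodized wavelets of level $j+2$. Hence the wavelet support of $\tilde f_n$ and the set $\{\pm(2m+1):g_{n,m}\in\Lambda\}$ form a $6L$-sparse pair. Apply Theorem 2 to each $\tilde f_n$, sum the squares, and take $J$ large. □

### 2.3. Sketch of the argument

This subsection is only a guide. Amrein and Berthier [3] proved their uncertainty principle (see also [4]) by translating a hypothetical counterexample until too many independent functions share nearly the same supports. We use that idea across scales.

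A counterexample with the smallest possible supports has supports that are almost invariant under many translations and modulations. As in [2, 11], additive energy enters through an $L^4$ estimate. It shows that these shifts are governed by a progression of bounded rank at each scale. A determinant estimate then forces each progression to inherit the structure of its predecessors. The result is a progression with growth exponent $\frac12$ or $\frac32$, which bounded rank forbids. Demeter [8] found a similar contrast between the Fourier and Walsh settings for the fractal uncertainty principle.

### 2.4. Estimates between levels

Let $W_j$ be the projection onto the wavelets of level $j$, and let $V_j=1-\sum_{i\ge j}W_i$. Put $I_j=\mathbb Z\cap[-2^j,2^j]$ and $Z_j=2^j\mathbb Z$. A set $E$ of residues modulo $2^j$ is identified with the union of its classes, and $|E|$ counts residues. For $i\ge j$, the projection $\Pi_E$ commutes with $V_i$ and $W_i$. Since $\sum_r|\widehat\psi(\omega+r)|^2=1$, its Hilbert–Schmidt norm on the span of the wavelets in $S_i$ is given by
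$$\|\Pi_E|_{\operatorname{span}S_i}\|_{HS}^2=2^{-j}|E||S_i|.\tag{3}$$

Let $\tau_r$ denote translation by $r$. Given $j$, expand $f$ in the scaling functions of level $j$ and the wavelets of levels $i\ge j$. Let $U_\xi$ multiply each coefficient at position $x$ by $e_\xi(x)$. Exponential decay gives an error $O(2^{-i}|\xi|\|f\|)$ at level $i$, so
$$\|U_\xi f-e_\xi f\|\lesssim2^{-j}|\xi|\,\|f\|.\tag{4}$$

Define
$$Q_j(f)=\sum_{i\ge j}2^{(j-i)/2}\|W_if\|^2,\qquad\|f\|_j^2=\sum_\xi\frac{|\widehat f(\xi)|^2}{(1+2^{-j}|\xi|)^{1/2}},$$
and $D_j(f)=D_j(f;T)=\|\Pi_{T^c}f\|_j^2$. Note that $D_{j+1}\le\sqrt2D_j$.

For $t\ge1$ let $F_{j,t}$ consist of the classes modulo $2^j$ that meet $T\cap I_{j+t}$. Let $E_{j,t}$ consist of the classes that either meet $T\cap I_{j-t}$ or have their whole intersection with $I_{j+t}$ inside $T$. Lemmas 1–3 are proved in Appendix A.

**Lemma 1.** *For any $T\subset\mathbb Z$ and $f\in L^2(\mathbb T)$, with constants depending only on the wavelet,*
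$$\|f\|_j^2\asymp\|V_jf\|^2+Q_j(f),\tag{5}$$
$$Q_j((1-\Pi_{F_{j,t}})f)\lesssim2^{-t/2}Q_{j+t}(f)+D_j(f),\tag{6}$$
$$\|(1-\Pi_{E_{j,t}})f\|_j^2\le C^t\,(Q_j(f)+D_j(f)).\tag{7}$$

We always have $|E_{j,t}|\le|T\cap I_{j-t}|+2^{-t}|T\cap I_{j+t}|$. Thus for an $L$-sparse pair,
$$|F_{j,t}|\lesssim2^{(j+t)/2},\qquad|E_{j,t}|\lesssim2^{(j-t)/2}.\tag{8}$$

We record two consequences of Lemma 1 for arbitrary $T$. By (6), we may fix $t_0\ge2$ so that, with $F=F_{j,t_0}$,
$$Q_j(f)\le\tfrac14Q_{j+t_0}(f)+CD_j(f)+\sum_{j\le i<j+t_0}\|\Pi_FW_if\|^2.\tag{9}$$
By (5) and (7), if $j'>j$ and $E$ is the reduction of $E_{j',t}$ modulo $2^j$, then
$$Q_j(f)\le C^t(Q_{j'}(f)+D_{j'}(f))+\sum_{j\le i<j'}\|\Pi_EW_if\|^2.\tag{10}$$

### 2.5. Progressions

A *progression* of rank $d$ is the image of $\mathcal K\cap\mathbb Z^d$ under a homomorphism $\mathbb Z^d\to\mathbb Z$, where $\mathcal K$ is compact, convex and symmetric. It is a *box progression* if $\mathcal K$ is a coordinate box. Sums and intersections of two progressions are progressions, and the ranks add. By volume packing, the dilate obtained from $n\mathcal K$ is covered by $(2n+1)^d$ translates of the original progression.

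Let $[X:Y]$ be the least number of translates of $Y$ that cover $X$. For progressions of bounded rank, the preceding facts and Ruzsa's covering lemma [15, Chapter 2] give the standard relations
$$\begin{gathered}\max_y|X\cap(y+Y)|\asymp|X\cap Y|,\qquad[X:Y]\asymp\frac{|X+Y|}{|Y|}\asymp\frac{|X|}{|X\cap Y|},\\|X\bmod2^j|\asymp\frac{|X|}{|X\cap Z_j|},\qquad[X:Y+Z_j]\asymp\frac{|(X+Y)\bmod2^j|}{|Y\bmod2^j|}.\end{gathered}\tag{11}$$

We use the Balog–Szemerédi–Gowers and Freiman–Ruzsa theorems in the following combined form [15, Chapters 2 and 5].

*If a finite set $\Delta\subset\mathbb Z$ has at least $|\Delta|^3/K$ solutions of $\xi_1+\xi_2=\xi_3+\xi_4$, then $2\Delta-2\Delta$ contains a box progression of rank $O_K(1)$ and size $\asymp_K|\Delta|$, some translate of which contains $\gtrsim_K|\Delta|$ points of $\Delta$.*

The Bohr set of $P$ is
$$B_j(P)=\{x\in G_j:\operatorname{dist}(\xi x,\mathbb Z)\le\tfrac1{24}\text{ for all }\xi\in P\}.$$
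On $G_j$ we use counting measure and the unitary discrete Fourier transform.

**Lemma 2.** *Let $P$ be a box progression of bounded rank and $B=B_j(P)$.*

(a) *We have $|B|\asymp2^j/|P\bmod2^j|$. The upper bound also holds with $\frac16$ in place of $\frac1{24}$.*

(b) *Suppose $P\subset I_{j+1}$ and $|P|\asymp2^{j/2}$. If $h$ is a vector valued function on $G_j$ with spectrum in a translate of $P$, and $\rho\ge0$, then*
$$\sum_x\rho(x)|h(x)|^2\lesssim2^{-j/2}\|h\|^2\max_y\sum_{x\in y+B}\rho(x).$$
*The same holds with position and frequency, and $B$ and $P$, interchanged.*

(c) *For $\eta>0$, both $B$ and $P$ can be coloured with $O_\eta(1)$ colours so that $|e_\xi(z)-1|\le\eta$ and $|e_\zeta(x)-1|\le\eta$. Here $\xi\in P$ and $x\in B$ are arbitrary, and $z,\zeta$ are differences of like-coloured elements of $B,P$ respectively.*

**Lemma 3.** *Let $X=X(M)$ be progressions of bounded rank and let $j_0=j_0(M)\ge0$. Put $I(u)=I_{j_0+\lfloor uM\rfloor}$ and $Z(u)=Z_{j_0+\lfloor uM\rfloor}$. With limits as $M\to\infty$ along a free ultrafilter, the functions*
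$$u\mapsto\lim\frac1M\log\frac{|X\cap I(u)|}{|X\cap I(0)|},\qquad u\mapsto\lim\frac1M\log\frac{|X\cap Z(0)|}{|X\cap Z(u)|}$$
*are continuous and piecewise linear on $[0,1]$, with finitely many pieces, each of slope 0 or 1.*

## 3. Proof of the uncertainty principle

Suppose that Theorem 2 fails for some $L$.

### 3.1. An extremal counterexample

A *state at level $j$* is an $L$-sparse pair $(S,T)$ together with $f\in L^2(\mathbb T)$ such that $Q_j(f)>0$ and $W_if\in\operatorname{span}S_i$ for $i\ge j$. Nothing is required of $V_jf$. Its *defect* is $D_j(f)/Q_j(f)$.

Apply (10) with $j'=j+1$ and a large constant $t$. By (3) and (8) the last term can be absorbed, giving $Q_j\lesssim Q_{j+1}+D_j$. So a state of small defect has $Q_{j+1}\gtrsim Q_j$. It is then also a state at level $j+1$, with defect larger by at most a constant factor.

Put $\kappa=8Lt_0$ and define the *cost*
$$\mathcal A(j,j')=\sum_{j\le i<j'}2^{-i/2}(|S_i|+|T_i|)+\kappa\log\frac{Q_{j'}(f)}{Q_j(f)}.$$
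Let $\alpha_\ell$ be the limit, as $\varepsilon\to0$, of the infimum of $\mathcal A(j,j+\ell)$ over all $j$ and all states at level $j$ of defect at most $\varepsilon$. The previous paragraph shows that $\alpha_\ell\ge-C\ell$ and $\alpha_{\ell+\ell'}\ge\alpha_\ell+\alpha_{\ell'}$.

Since Theorem 2 fails, for each $\varepsilon>0$ there are $(S,T)$ and $f\neq0$ as in that theorem such that $r=\Pi_{T^c}f$ satisfies $\|r\|^2\le\varepsilon\|f\|^2$. Then
$$\sum_{j\ge0}\Big(Q_{j+\ell}(f)+\frac{Q_j(r)}{4\varepsilon}\Big)\le2\sum_{j\ge0}Q_j(f).$$
Choose $j$ with $Q_j(f)>0$ for which the inequality holds termwise. By (5), $f-V_jr$ gives a state of defect $O(\varepsilon)$ with $Q_{j+\ell}\le2Q_j$. Hence $\alpha_\ell\le2L\ell+\kappa$, and by superadditivity $\alpha_\ell/\ell$ converges to some $\alpha\le2L$.

For each large $M$ choose a state at a level $j_0$ with $\mathcal A(j_0,j_0+M)\le\alpha_M+1$. Take its defect so small that, for $j_0\le j\le j'\le j_0+M$, the defect at level $j$ is at most $2^{-M^2}$ and $\mathcal A(j,j')\ge\alpha_{j'-j}-1$. Since cost is additive, we get, uniformly in $j,j'$,
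$$\mathcal A(j,j')=\alpha(j'-j)+o(M),\qquad\log\frac{Q_{j'}}{Q_j}\le\frac{j'-j}{4t_0}+o(M).\tag{12}$$

Call $j$ *dominant* if $Q_i\le2^{(i-j)/4}Q_j$ for $j\le i\le j_0+M$. The first dominant level $j'\ge i$ maximizes $2^{-l/4}Q_l$ over $l\in[i,j_0+M]$. Hence
$$\mathcal A(i,j')\ge\kappa(j'-i)/4\ge(\alpha+1)(j'-i).$$

Let $\ell=\ell(M)\to\infty$ slowly. Starting from $j_0$, move to the first dominant level $j$, declare $[j,j+\ell)$ a *stage*, and repeat from $j+\ell$. Stop when the dominant level reached exceeds $j_0+M/2$. The skipped intervals are *gaps*. The *excess* of a stage $\sigma$ is
$$\operatorname{ex}(\sigma)=\mathcal A(j,j+\ell)-\alpha_\ell+1\ge0.$$
Adding the costs of the stages and gaps, and using (12) and $\alpha_\ell/\ell\to\alpha$, we obtain
$$\sum_\sigma(1+\operatorname{ex}(\sigma))+\text{total length of the gaps}=o(M).\tag{13}$$

We will also need to truncate states. If $E$ is a set of $O(2^{j/2-t})$ residues modulo $2^j$, put
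$$f^{E,t}=(1-\Pi_E)V_jf+\sum_{j\le i<j+t}W_if.$$
By (3) and (5),
$$\|f^{E,t}-(1-\Pi_E)f\|_j^2\lesssim2^{-t/2}(Q_j(f)+Q_{j+t}(f)).\tag{14}$$
In particular, if $Q_j(f)=1$, $Q_{j+t}(f)\le2^{t/4}$ and $D_j(f)\le2^{-t/4}$, then (7) and (8) give
$$\|f^{E,t}\|\le C^t,\qquad D_j(f^{E,t})\lesssim2^{-t/4}\qquad\text{for }E=E_{j,2t}.\tag{15}$$

### 3.2. Almost invariance of the supports

**Lemma 4.** *For every $\ell$ there is $H=H(\ell)$ with the following property. Consider a state at level $j$ with $Q_j=1$, defect at most $1/H$, and $Q_{j+i}\le2^{i/4}$ for $0\le i\le H$. Let $w_j:G_j\to\mathbb C$ be its coefficients at level $j$. There is a box progression $P\subset I_{j+1}$ of rank $O(1)$ and size $\asymp2^{j/2}$ such that, with $B=B_j(P)$:*

(a) *$\sum_{x\in x_0+B}|w_j(x)|\gtrsim2^{j/4}$ for some $x_0$.*

(b) *$B$ and $P$ can be coloured with $H$ colours so that differences $z$ and $\zeta$ of like-coloured elements of $B$ and $P$ satisfy*
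$$\sum_{j\le i<j+\ell}2^{-i/2}\big(|S_i\setminus(S_i+z)|+|T_i\setminus(T+\zeta)|\big)\le2(\mathcal A(j,j+\ell)-\alpha_\ell)+O(1).$$

*The implied constants do not depend on $\ell$.*

*Proof.* All auxiliary parameters below are bounded in terms of $\ell$, and $H$ is chosen last.

*Step 1: the progression.* We have $\|w_j\|^2=1-2^{-1/2}Q_{j+1}>1/7$. By (6) with a large constant $t$, at least $1/8$ of energy of $\widehat w_j$ lies on $O(2^{j/2})$ residues. Also $|\widehat w_j|\le2^{-j/2}\|w_j\|_1\lesssim2^{-j/4}$. Thus $|\widehat w_j|\asymp2^{-j/4}$ on a set $\Delta\subset[0,2^j)$ of size $\asymp2^{j/2}$.

For suitable unimodular $\theta_\xi$, the polynomial $p=\sum_{\xi\in\Delta}\theta_\xi e_\xi$ satisfies
$$2^{3j/4}\lesssim|\langle w_j,p\rangle|\le|S_j|^{1/4}\|p\|_4.$$
Therefore $\Delta$ has $\gtrsim2^{3j/2}$ additive quadruples modulo $2^j$, and at least half as many in $\mathbb Z$. The theorem quoted in Section 2.5 gives $P$ and $\xi_0$ such that $h=\Pi_{\xi_0+P}w_j$ has norm $\asymp1$. By Lemma 2(b),
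$$1\lesssim|\langle w_j,h\rangle|^2\le\|w_j\|_1\sum_x|w_j(x)||h(x)|^2\lesssim2^{-j/4}\max_y\sum_{x\in y+B}|w_j(x)|.$$
This proves (a). Since $|S_j|\le L2^{j/2}$, it also shows that $w_j$ has norm $\gtrsim1$ on $x_0+B$.

*Step 2: localization.* Let $\varepsilon>0$. Choose $t$ with $2^{-t/4}\le\varepsilon$, and let $f^*=f^{E,t}$ be as in (15). Group the wavelet coefficients of $f^*$ of levels at least $j$ according to the cells $[x,x+2^{-j})$, $x\in G_j$. This gives a vector valued function $w$ on $G_j$, supported on a set $X$ of size $O_t(2^{j/2})$. Given $\eta>0$, (6) provides a set $F$ of $O_{t,\eta}(2^{j/2})$ residues with $\|(1-\Pi_F)w\|\le\eta$.

Put $X^1=X\cap(x_0+B)$. Obtain $X^{k+1}$ from $X^k$ by adding the points of $X$ in a translate of $B$ that contains the most new points. Then $X\setminus X^k$ meets each translate of $B$ in $O(|X|/k)$ points. Define $F^k\subset F$ greedily in the same way, with translates of $P$. Splitting $F^k$ or $X^k$ into $k$ pieces and applying Lemma 2(b), we get
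$$\|\Pi_{F^k}1_{X\setminus X^{k'}}\|^2+\|1_{X^k}\Pi_{F\setminus F^{k'}}\|^2=O_{t,\eta}(k/k').$$

Take a geometric progression of indices with large ratio. By pigeonholing, it has consecutive terms $k<k'$, bounded in terms of $t$ and $\eta$, such that $w$ has norm at most $\eta$ on $X^{k'}\setminus X^k$ and $\widehat w$ has norm at most $\eta$ on $F^{k'}\setminus F^k$. If the ratio is large enough, the projections $\mathsf a=\Pi_{F^k}$ and $\mathsf b=1_{X^k}$ satisfy $\|\mathsf aw-\mathsf{ab}w\|+\|\mathsf bw-\mathsf{ba}w\|\lesssim\eta$. Consequently
$$\|\mathsf aw-\mathsf bw\|^2=\langle\mathsf aw-\mathsf{ab}w,w\rangle+\langle\mathsf bw-\mathsf{ba}w,w\rangle\le\varepsilon$$
for $\eta$ small enough.

Let $f'$ have $V_jf'=\mathsf aV_jf^*$ and wavelet coefficients $\mathsf bw$ at levels at least $j$. It is within $\sqrt\varepsilon$ of $\mathsf af^*$, so $D_j(f')\lesssim\varepsilon$. Moreover $\|W_jf'\|\gtrsim1$, $\|f'\|\le C^t$, and $Q_i(f')\le Q_i(f)$ for $i\ge j$.

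The sets $F^k$ and $X^k$ lie in $k$ translates of $P$ and $B$. Refine the colourings of Lemma 2(c) by recording approximately the phases at the centres of these translates and, for $\xi\in P$, the value of $2^{-j}\xi$. Using (4), we can arrange with $O_\varepsilon(1)$ colours that
$$\|\tau_z\mathsf bw-\mathsf bw\|^2\lesssim\varepsilon,\qquad Q_j(e_\zeta f'-f')\lesssim\varepsilon,\qquad|\zeta|\le\varepsilon2^j.\tag{16}$$

*Step 3: comparison with the minimal cost.* The vector $\tau_z\mathsf bw$ is supported in $S+z$. By (16), deleting from $\mathsf bw$ the coefficients outside $S+z$ changes $f'$ by $O(\sqrt\varepsilon)$. We get a state for $(S\cap(S+z),T)$ of defect $O(\varepsilon)$.

For $\zeta$, fix a large $s$ and take $\varepsilon\le2^{-2s}$. Let $E'$ be the set $E_{j,2s}$ formed from $T\cup(T+\zeta)$, so that $|E'|\lesssim2^{j/2-s}$. We have $D_j(e_\zeta f';T+\zeta)\lesssim\varepsilon$. Hence (7) and (16) give
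$$\|(1-\Pi_{E'})(e_\zeta f'-f')\|_j^2\le C^s\varepsilon.$$
Thus $(1-\Pi_{E'})f'$ is small both off $T$ and off $T+\zeta$. By (14), $(f')^{E',s}$ gives a state for $(S,T\cap(T+\zeta))$ of defect $O(C^s\varepsilon+2^{-s/4})$.

Choose $s$, and then $\varepsilon$, so that both new states must have cost at least $\alpha_\ell-1$ on $[j,j+\ell)$. For each of them $Q_j\gtrsim1$, and $Q_{j+\ell}$ has not increased. So its cost is at most $\mathcal A(j,j+\ell)+O(1)$ minus the weighted number of indices removed. Adding the two inequalities proves (b). □

We let $\ell(M)$ grow so slowly that $\max(\ell,H(\ell))\le\sqrt M$. After normalization, Lemma 4 attaches a progression to every stage.

### 3.3. Inheritance between stages

**Lemma 5.** *There are constants $\varepsilon_0,K>0$ with the following property. Fix $0<\theta<1/40$, and let $m$ be a multiple of $t_0$ nearest to $\theta M$. For large $M$, every stage starting at $j\le j_0+M/3$, with progression $P$, is followed by a stage starting in $[j+\varepsilon_0m,j+m]$ whose progression $P'$ satisfies*
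$$[P'\cap I_{j-Km}:P]\le2^{\theta m},\qquad[P:P'+Z_j]\le2^{\theta m}.\tag{17}$$

*Proof.* Normalize $Q_j(f)=1$, put $B=B_j(P)$, and suppose that every stage $\sigma$ starting in this interval violates (17).

*Step 1: independent shifts.* If $\sigma$ violates the first inequality, draw $\ell$ frequencies uniformly from the largest colour class of $P'\cap I_{j-Km}$. By (11), each falls in a given translate of $P+Z_j$ with probability $\lesssim p:=H2^{-\theta m}$. Only $O(1)$ multiples of $2^j$ matter here, because $P\subset I_{j+1}$.

Otherwise draw $\ell$ translations uniformly from the largest colour class of $B_j(P')$, which is a subset of the Bohr set of $\sigma$. Differences of points of $B_j(P')\cap(y+B)$ lie in the Bohr set of $P+P'$ of radius $\frac16$. By Lemma 2(a) and (11), each translation falls in a given translate of $B$ with probability $\lesssim p$.

All draws are independent. Let $R$ be the indexed family of sums obtained by choosing one translation from each stage of the second kind. Define $\Xi$ likewise from the frequencies. The number of pairs is
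$$n=|R||\Xi|\le\ell^{m/\ell+1}=2^{o(M)}.$$

Put $v=2^{-j/4}\operatorname{sgn}(w_j)1_{x_0+B}$, so that $\|v\|\lesssim1$. Consider the matrix with entries $\langle e_\xi\tau_rw_j,e_{\xi'}\tau_{r'}v\rangle$. Its diagonal entries equal $\langle w_j,v\rangle\gtrsim1$.

If the translation indices differ, an entry is $\lesssim\|w_j\|_{\ell^2(x_0+r'-r+B)}$, so its mean square is $\lesssim p$. If only the frequency indices differ, its modulus is $2^{j/2}|\widehat{w_j\bar v}(\xi'-\xi)|$. By the dual form of Lemma 2(b), its mean square is then $\lesssim2^{j/2}p\|w_j\bar v\|^2\le p$. Since $n^2p\to0$, we may fix a draw for which the off-diagonal part has norm $o(1)$. Pairing with the corresponding combination of the $e_\xi\tau_rv$ gives
$$\Big\|\sum\mathbf c_{r,\xi}\,e_\xi\tau_rw_j\Big\|\gtrsim n^{-1/2}|\mathbf c|,\qquad\mathbf c\in\mathbb C^n.\tag{18}$$

*Step 2: an upper bound for determinants.* Let $f^*$ be given by (15) with $t=20m$, and put
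$$h_{\mathbf c}=\sum\mathbf c_{r,\xi}U_\xi\tau_rf^*.$$
Its wavelet support at levels at least $j$ lies in $S+R$. Choose $K$ so large that $\Xi\subset I_{j-m}$ and the error (4) for $\tau_rf^*$ is at most $2^{-3m}$. Then, for large $M$,
$$D_i(h_{\mathbf c};T+\Xi)\le2^{-4m}|\mathbf c|^2,\qquad j\le i\le j+m.\tag{19}$$

Define positive definite forms
$$\Gamma_i(\mathbf c)=Q_i(h_{\mathbf c})+4^{i-j-m}|\mathbf c|^2.$$
The diagonal entries of $\Gamma_{j+m}$ are at most $Q_{j+m}(f)+1$. Hadamard's inequality, (12) and (18) yield
$$\frac1n\log\frac{\det\Gamma_{j+m}}{\det\Gamma_j}\le\frac m{4t_0}+o(M).\tag{20}$$

*Step 3: a lower bound.* For $j\le i\le j+m-t_0$, let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\Gamma_{i+t_0}$ relative to $\Gamma_i$. Apply (9) with $T+\Xi$ in place of $T$. The regularizing term absorbs the error (19), so $\Gamma_i\le\frac14\Gamma_{i+t_0}+\Gamma'$, where $\Gamma'$ is the last sum in (9). By (3), the trace of $\Gamma'$ relative to $\Gamma_i$ is $\lesssim n\beta_i$, where
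$$\beta_i=\Big(\sum_{i\le l<i+t_0}s_l\Big)\Big(\sum_{l\le i+t_0}2^{(l-i)/2}s'_l\Big),\qquad s_l=\frac{|S_l+R|}{2^{l/2}|R|},\quad s'_l=\frac{|T_l+\Xi|}{2^{l/2}|\Xi|}.$$
An eigenvector with $\Gamma_i=1$ and $\mu_k<2$ has $\Gamma'\ge\frac12$. Hence there are $O(n\beta_i)$ such eigenvalues.

In the same way, (10) shows that $O(n2^{-t/2})$ eigenvalues lie below $C^{-t}$, for $1\le t\le m$. Here we use that the set $E_{i+t_0,t}$ formed from $T+\Xi$ has size $\lesssim|\Xi|2^{(i-t)/2}$, because $\Xi\subset I_{j-m}$. For $t=m$ the count is less than one. Therefore $\sum_{\mu_k<1}(\log\mu_k)^2\lesssim n$. Since $s_l,s'_l\le L$, we have $\beta_i\lesssim1$, and the Cauchy–Schwarz inequality gives
$$\frac1n\log\frac{\det\Gamma_{i+t_0}}{\det\Gamma_i}\ge1-O(\sqrt{\beta_i}).\tag{21}$$

If the stage $\sigma$ supplied translations $r_1,\dots,r_\ell$, then
$$\frac{|S_l+R|}{|R|}\le\frac1\ell\Big(|S_l|+\sum_a|S_l\setminus(S_l+r_1-r_a)|\Big).$$
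So Lemma 4(b) gives $\sum_{l\in\sigma}s_l\lesssim1+\operatorname{ex}(\sigma)$. If it supplied frequencies $\xi_1,\dots,\xi_\ell$, then for $l\in\sigma$,
$$\frac{|T_l+\Xi|}{|\Xi|}\le\frac1\ell\Big(|T\cap I_{l+2}|+\sum_a|T_l\setminus(T+\xi_1-\xi_a)|\Big),$$
and the same bound holds for $\sum_{l\in\sigma}s'_l$. In either case $\sum_{i\in\sigma}\beta_i\lesssim1+\operatorname{ex}(\sigma)$. By (13),
$$\sum_{j\le i<j+m}\beta_i\lesssim\varepsilon_0m+o(M).$$
Sum (21) over $i=j,j+t_0,\dots,j+m-t_0$. If $\varepsilon_0$ is a small enough constant, the left side of (20) is at least $m/(2t_0)$ for large $M$. This contradicts (20). □

### 3.4. End of the proof

Apply Lemma 5 repeatedly, starting from the first stage, which begins at $j_0+o(M)$. We obtain a chain of $O(1/\theta)$ stages, at most $m$ levels apart, that passes $j_0+M/3$. Covering numbers are submultiplicative, and $[X\cap I:Y\cap I]\asymp[X\cap I:Y]$ by (11). So any two members of the chain, starting at $j<j'$, have progressions satisfying
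$$[P'\cap I_j:P]\le2^{O(\theta M)},\qquad[P:P'+Z_j]\le2^{O(\theta M)}.$$

Now let $\theta=\theta(M)\to0$ slowly, and use the notation of Lemma 3. Write $X\preceq Y$ if $\lim M^{-1}\log[X:Y]=0$, and $X\approx Y$ if this holds in both directions. Put
$$\delta(X)=\lim\frac1M\log\frac{|X|}{2^{j_0/2}},\qquad\delta_0(X)=\lim\frac1M\log|X|.$$
For $0<t<1/4$, take the member of the chain nearest to $j_0+tM$, and let $P_t$ be its progression intersected with $I(t)$. Then
$$\delta(P_t)=t/2,\qquad P_t\cap I(u)\preceq P_u,\qquad P_u\preceq P_t+Z(u)\qquad(u<t).\tag{22}$$

By Lemma 3, for each $t$ there are $a,b\in\{0,1\}$ and a rational $h>0$ such that
$$\delta(P_t\cap I(u))=t/2-a(t-u),\qquad\delta_0(P_t\cap Z(u))=b(t-u)$$
for $t-h\le u\le t$. Some triple $(a,b,h)$ serves an uncountable set $\Theta$ of diameter less than $h$. Fix $u<v$ in $\Theta$ with infinitely many $t\in\Theta$ between them. The first two relations in (22) force $a=1$.

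For such $t$ we have $P_u\cap P_t\approx P_t\cap I(u)$, and likewise for $v$. Hence (11) gives
$$\delta(P_u+P_t)=\delta\big(P_u+(P_v\cap I(t))\big)=u/2+t-u.$$
The second set is $\preceq$ the first by (22). Their sizes agree, so they are equivalent. With $X=P_u+P_v$, the second set is also equivalent to $X\cap I(t)$, because $P_u\subset I(t)$. Thus $X\cap I(t)\approx P_u+P_t$.

By the last relation in (22), $X\cap I(t)$ and $P_t$ therefore occupy equally many classes modulo $Z(u)$, up to a factor $2^{o(M)}$. By (11), this says that
$$u/2+t-u-\delta_0(X\cap Z(u)\cap I(t))=t/2-b(t-u).$$
So $\delta_0(X\cap Z(u)\cap I(t))=(b+\frac12)(t-u)$ for infinitely many $t$. This contradicts Lemma 3 for the progression $X\cap Z(u)$, and Theorem 2 is proved. □

## 4. Lower bounds from combs

*Proof of Theorem 1(b) and (c).* Let $q\in[2,2^j]$ be a power of two and put
$$h=\sum_{k=0}^{q-1}\big(1-|2k/q-1|\big)\psi_{j,2^jk/q}.$$
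Its coefficients have $\ell^1$ norm $q/2$, and $\|h\|^2\asymp q$. The usual bound for the Fejér kernel gives
$$|\widehat h(\omega)|\lesssim2^{-j/2}q\,|\widehat\psi(2^{-j}\omega)|\,(1+\operatorname{dist}(\omega,q\mathbb Z))^{-2}.$$

Let $d=(\langle h,g_{n,m}\rangle)_{|n|\le2,\,m\ge0}$. The other cosine coefficients have norm $o(\|h\|)$ as $j\to\infty$, and vanish for large $j$ if $\psi$ has compact support. Since $|d_{n,m}|\lesssim\sum_\pm(|\widehat g|*|\widehat h|)(\pm\frac{2m+1}4)$, we have
$$\|d\|_p^p\lesssim\|\widehat h\|_p^p\lesssim(2^{-j/2}q)^p\,2^j/q\tag{23}$$
whenever $p\ge1$ and $\widehat\psi$ decays with an exponent $A>1/p$.

For (c), take $p=1$. Then $\|d\|_1\lesssim2^{j/2}$, which is less than $q/2$ when $q$ is a sufficiently large multiple of $2^{j/2}$. So the wavelet representation does not minimize the $\ell^1$ norm.

For (b), take $q\asymp2^{j/2}$ and $p=3/2$, which (2) permits. By (23), keeping the $k$ largest entries of $d$ leaves an $\ell^2$ error of at most
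$$k^{-1/6}\|d\|_{3/2}\lesssim(k2^{-j/2})^{-1/6}\|h\|.$$
The entries with $m<2^{j-t}$ have norm $\lesssim2^{-t}\|h\|$. This follows by integration by parts, since $h$ has a primitive of norm $\lesssim2^{-j}\|h\|$ and $\{g'_{n,m}/(m+1)\}$ is a Bessel sequence.

Fix a large $t$, choose a large $i$ with $\nu_i2^{-i/2}$ much larger than $2^{t/2}$, and put $j=i+t$ and $k=\nu_i$. Keep the $k$ largest entries of $d$ and discard those with $m<2^i$. By monotonicity, both this cosine sequence and the wavelet sequence of $h$ obey the bounds $\nu$. They use only levels at least $i$, and their signals differ by an arbitrarily small fraction of $\|h\|$. □

## 5. Conclusion

For symmetric wavelets satisfying (2) and nondecreasing block counts, stable identifiability above some level is equivalent to $\sup_jN_j2^{-j/2}<\infty$. For this purpose both the sum and the small constant in (1) can be removed, and nothing more can be. The Haar–Walsh model does not predict this. The gain comes from the Fourier tails of the wavelet, which enter through (7).

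The proof gives no explicit stability constant and no efficient decoder. Symmetry is used only to fold the line onto the circle. For real Daubechies wavelets of order at least two, Theorem 2 and Theorem 1(b), (c) hold, but we have not proved the conclusion of Theorem 1(a).

## Appendix A. Fourier and counting estimates

*Proof of Lemma 1.* On each class modulo $2^i$, the operators $V_i$ and $W_i$ project onto the unit vectors $(\widehat\phi(2^{-i}\xi))_\xi$ and $(\widehat\psi(2^{-i}\xi))_\xi$. Let $\Delta_l$ project onto $2^l\le|\xi|<2^{l+1}$. The upper bounds on $\widehat\phi$ and $\widehat\psi$ give $\|W_i\Delta_l\|\lesssim2^{-|i-l|/2}$. This remains true for $i,l\ge j-1$ if we replace $W_{j-1}$ by $V_j$ and $\Delta_{j-1}$ by the projection onto $|\xi|<2^j$. Schur's test, with the norms weighted by $2^{-i/4}$, gives (5).

For (7), consider a class outside $E_{j,t}$. If it meets $I_{j-t}$, choose $\xi$ in that intersection. Otherwise choose any member of $I_{j+t}\setminus T$; in this case $|\sin(\pi2^{-j}\xi)|\ge2^{-t}$. In both cases $\xi\in I_{j+t}\setminus T$, and $|\widehat\phi(2^{-j}\xi)|\ge C^{-t}$ by (2). The norm of $V_jf$ on this class equals
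$$\frac{|\widehat{V_jf}(\xi)|}{|\widehat\phi(2^{-j}\xi)|}\le C^t\big(|\widehat f(\xi)|+|\widehat{(1-V_j)f}(\xi)|\big).$$
Sum the squares over the classes and use (5).

For (6), put $h=(1-\Pi_{F_{j,t}})f$ and $i=j+t$. Since $\widehat h$ vanishes on $T\cap I_i$,
$$Q_j(h)\lesssim\|h\|_j^2\lesssim D_j(f)+2^{-t/2}\|h\|_i^2.$$
Repeat the preceding argument at level $i$, with representatives in $I_{i-1}$, where $|\widehat\phi(2^{-i}\xi)|\gtrsim1$. This gives $\|h\|_i^2\lesssim Q_i(f)+D_i(f)$. Finally $D_i\le2^{t/2}D_j$. □

*Proof of Lemma 2.* Write $P=\{\sum_{l\le d}n_la_l:|n_l|\le L_l\}$ with integers $L_l\ge1$, and put $\bar P=P\bmod2^j$. Let $y_l(x)$ be the representative of $a_lx$ in $[-\frac12,\frac12)$.

(a) On the Bohr set of radius $\frac16$ we have $\operatorname{Re}\sum_{\xi\in\bar P}e_\xi\ge|\bar P|/2$, so Plancherel's identity gives the upper bound.

Let $k(x)$ be the average of $e_\xi(x)$ over the box of parameters $(n_l)$. By Plancherel and Cauchy–Schwarz, $\sum_x|k(x)|^2\ge2^j/|\bar P|$. Also $|k(x)|\le\prod_l\min(1,|L_ly_l(x)|^{-1})$. Partition $G_j$ according to the integer parts of the numbers $24dL_ly_l(x)$. Differences within a part lie in $B$, so each part has at most $|B|$ points. Hence $\sum_x|k(x)|^2\lesssim|B|$.

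(b) After a modulation we may assume that the spectrum lies in $P$. Let $\mu$ be the uniform probability measure on $B$. Convolution with $\mu$ is a Fourier multiplier that is at least $\frac12$ on $P$. So $h=h'*\mu$ with $\|h'\|\le2\|h\|$, and $|h|^2\le|h'|^2*\mu$. Multiply by $\rho$, sum, and use (a). The dual statement has the same proof.

(c) For $x\in B$ we have $|L_ly_l(x)|\le\frac1{24}$. Colour $B$ by the approximate values of these numbers, and colour $P$ by those of $n_l/L_l$ in a chosen representation. □

*Proof of Lemma 3.* Denote the first function by $\varphi_X$. It is nondecreasing and 1-Lipschitz by (11). Let $\Omega$ be the support of the measure $d\varphi_X$ on $[0,1]$, and let $d$ bound the rank.

For $h>0$, let $X'$ be the dilate of $X$ by $n=\lfloor2^{hM}\rfloor$. The number $[X'\cap I(u):X]$ increases with $u$ and lies between 1 and $(2n+1)^d$. By (11), $\varphi_{X'}(1)\le\varphi_X(1)+dh$.

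If $\varphi_X(a)<\varphi_X(b)$, then $X$ has an element in $I(b)\setminus I(a)$. Its first $n$ multiples belong to $X'$, and they show that $\varphi_{X'}(b+h)-\varphi_{X'}(a)\ge h$. Letting $a$ and $b$ approach a point of $\Omega$, we see that $\varphi_{X'}$ has slope 1 on $\Omega+[0,h]$. Therefore
$$|(\Omega+[0,h])\cap[0,1]|\le\varphi_X(1)+dh\le|\Omega|+dh.$$
Letting $h\to0$ shows that $\varphi_X(1)=|\Omega|$, so $\varphi_X$ has slope 1 almost everywhere on $\Omega$. It also shows that $\Omega$ has at most $d$ bounded gaps. This proves the claim for the first function.

For the second function the argument is the same. Now $[X'\cap Z(u):X]$ decreases with $u$. The first $n$ multiples of an element of $Z(a)\setminus Z(b)$ lie in $Z(a)$ and occupy $\gtrsim n$ classes modulo $Z(b+h)$. □
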